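# The Optimal Cost of Consistent Bayesian Inversion with Many Quantities of Interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many model evaluations are needed to sample the consistent Bayesian posterior of Butler, Jakeman and Wildey when the number $m$ of quantities of interest is large. The prior is Gaussian, and the model has an $m\times m$ Jacobian block with singular values in $[1,\chi]$ and a Hessian of Frobenius norm at most $m^\beta$. For $\beta\le1$ the optimal cost is $\exp(m^{\beta+o(1)})$, so the exponential cost of estimating the push-forward density is avoidable whenever $\beta<1$. For $\beta>1$ every algorithm has exponential cost. As the tolerance tends to zero, the optimal base of the exponential tends to Specht's ratio $(\chi-1)\chi^{1/(\chi-1)}/(e\log\chi)$. This remains true for a Gaussian observed density and a posterior bounded by any fixed multiple $C>1$ of the prior. One sampling scheme, which never estimates the push-forward density, attains both rates.

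**Keywords.** stochastic inverse problems, data-consistent inversion, query complexity, polynomial chaos

**AMS subject classifications.** 65C05, 65Y20, 62F15

## 1. Introduction

The calibration of a simulation against data is usually limited by the number of times the simulation can be run. In the stochastic inverse problem of Butler, Jakeman and Wildey [1], a deterministic model maps parameters $\lambda\in\mathbb R^n$ to quantities of interest (QoI) $Q(\lambda)\in\mathbb R^m$. The data are a probability density $g$ on the QoI, and a solution is a parameter distribution whose push-forward is $g$. Given a prior density $\gamma$ with push-forward $\rho$, their *consistent posterior* is

$$\pi(\lambda)=\gamma(\lambda)\,\frac{g(Q(\lambda))}{\rho(Q(\lambda))}.\tag{1.1}$$

They assume that $g\le C\rho$. If $\rho$ were known, rejection sampling would then produce a posterior sample from $C$ model runs on average.

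The difficulty is that $\rho$ depends on the model along entire level sets. In [1] it is replaced by a kernel estimate, and the resulting error $N^{-2/(m+4)}$ deteriorates quickly with $m$. More efficient procedures are left there as an open direction. Later work analyzes kernel estimates built on surrogate models [2, 3] and replaces densities by binned distribution functions [4]. These methods still resolve a distribution on $\mathbb R^m$. They leave open whether exponential cost in $m$ belongs to the methods or to the posterior (1.1) itself.

We show that the answer depends on the curvature of the model. Informally, the optimal number of evaluations is

$$\min\{e^{\Gamma},\ S(\chi)^m\},$$

where the terms have the following meaning.

- $\Gamma$ bounds the Frobenius norm of the Hessian of $Q$. If each QoI has a Hessian of bounded Frobenius norm, then $\Gamma=O(\sqrt m)$ and the cost is subexponential.
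- $\chi$ bounds the conditioning of $Q$ with respect to $m$ of the parameters.
- $S(\chi)$ is the largest ratio of the arithmetic to the geometric mean of numbers in $[1,\chi]$. For example, $S(2)\approx1.06$ and $S(10)\approx1.86$.

The lower bounds apply to all adaptive randomized algorithms, including those that use derivatives of any order. We count model evaluations only and treat all other computation as free.

Section 2 defines the problem and states the main theorem. Section 3 introduces the sampler, and Section 4 bounds its cost. Section 5 proves the lower bounds. Section 6 compares the results and techniques with earlier work, and Section 7 concludes.

## 2. A class of models and the cost of inversion

### 2.1. Defining the problem

We write $\gamma$ for the standard Gaussian density in any dimension and take it as the prior. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norm of $L^2(\gamma)$ is $\|\cdot\|_2$, and the Lebesgue $L^1$ norm is $\|\cdot\|_1$.

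Fix $\chi>1$, $\beta>0$, $C>1$ and $p\ge\beta+2$. Limits are taken as $m\to\infty$, and implied constants do not depend on $m$ or on the model. Split the parameters as $\lambda=(x,y)\in\mathbb R^m\times\mathbb R^{n-m}$, where $m<n\le m^p$.

**Assumption 1.** The map $Q$ is $C^2$. At every point, the singular values of $M:=D_xQ$ lie in $[1,\chi]$, and

$$\|D_yQ\|_F^2\le m,\qquad \|D^2Q\|_F\le\Gamma:=m^\beta .$$

**Assumption 2.** The observed density satisfies $g\le C\rho$. It belongs to $W^{1,1}(\mathbb R^m)$, with $\|\nabla g\|_1\le m^p$.

Assumption 1 is a quantitative full-rank condition. The inequality $g\le C\rho$ is the assumption made in [1]. The bound on $\nabla g$ serves only to control the error of a nonlinear solver.

By Hadamard's theorem, $Q(\cdot,y)$ is a diffeomorphism of $\mathbb R^m$, and its inverse $X(\cdot,y)$ is 1-Lipschitz. Given $y$, the QoI have density $\rho_y(q)=\gamma(x)/|\det M(x,y)|$ at $x=X(q,y)$. Since $|\nabla_x\log|\det M||\le\sqrt m\,\Gamma$, we have

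$$\|\nabla\rho_y\|_1\le\sqrt m\,(1+\Gamma).\tag{2.1}$$

The same bound holds for every mixture of the $\rho_y$, including $\rho$.

**Definition 2.1 (Cost).** An algorithm is given $n$, $g$ and the constants above. An *evaluation* returns $Q$ and all its existing derivatives at one chosen point. We let $N_m(\varepsilon)$ be the least $N$ for which a randomized algorithm, using at most $N$ evaluations, returns a point $\hat\lambda$ with

$$\sup_E\big|\Pr(\hat\lambda\in E)-\pi(E)\big|\le\varepsilon$$

for every problem satisfying Assumptions 1 and 2.

### 2.2. The optimal cost

Set

$$\ell=\frac{\chi-1}{\log\chi},\qquad S=S(\chi)=\ell\,e^{1/\ell-1}>1 .$$

Concavity of the logarithm gives $\log\sigma\ge(\sigma-1)/\ell$ on $[1,\chi]$, and $\log u\le\log S+(u-1)/\ell$ for all $u>0$. Applying the first inequality to the singular values of $M$ and the second to their mean gives Specht's inequality [5]:

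$$\mathcal K(\lambda):=\frac{(\|M\|_*/m)^m}{|\det M|}\le S^m.\tag{2.2}$$

**Theorem 2.1.** *Let $0<\varepsilon<\frac12(1-1/C)$.*

*(a) If $\beta\le1$, then $m^{\beta-o(1)}\le\log N_m(\varepsilon)\le O(m^\beta\log m)$.*

*(b) If $\beta>1$, then $S^{m/2-o(m)}\le N_m(\varepsilon)\le S^{m+o(m)}$.*

*(c) If $\beta>1$, then*

$$\lim_{\varepsilon\downarrow0}\ \liminf_{m\to\infty}N_m(\varepsilon)^{1/m}=S .$$

*This remains true when $g$ is required to be the density of $\mathcal N(0,\ell^2I)$.*

A sample from the prior already has error at most $1-1/C$. The lower bounds in (a) and (b) therefore apply to any algorithm that improves on this trivial guarantee by more than a factor of two.

## 3. A sampler that does not estimate the push-forward

We use two standard facts about Gaussian measures [6]. First, if the degree-$j$ Hermite component of $F$ has squared norm $e_j$, then

$$\|DF\|_2^2=\sum_j je_j,\qquad\|D^2F\|_2^2=\sum_j j(j-1)e_j .$$

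The first identity implies the Poincaré inequality. Second, a Lipschitz vector field $v$ of a standard Gaussian vector $z$ satisfies

$$\mathbb E\big(\langle z,v\rangle-\operatorname{div}v\big)^2\le\mathbb E|v|^2+\mathbb E\|Dv\|_F^2.\tag{3.1}$$

### 3.1. A surrogate likelihood

Let $k\le2m$ be a positive integer, and let $Q_k$ be the Hermite expansion of $Q$ truncated at total degree $k$. We estimate the coefficients of $Q-Q(0)$ by Monte Carlo, using $N_0$ prior samples. Adding back $Q(0)$ gives a polynomial $\hat Q$.

The map $Q$ has Lipschitz constant at most $L_Q=\chi+\sqrt m$. A normalized Hermite polynomial $H_\alpha$ satisfies $\mathbb E|\lambda|^2H_\alpha^2=n+2|\alpha|$. Hence

$$\mathbb E\|\hat Q-Q_k\|_2^2\le L_Q^2(n+2k)(n+1)^k/N_0 .$$

With $N_0=m^{O(1)}(n+1)^k$, it follows that with probability at least $1-1/m$,

$$\|\hat Q-Q_k\|_2^2\le1/k,\qquad\text{and hence}\qquad\|D(\hat Q-Q_k)\|_2^2\le1.\tag{3.2}$$

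Choose a scale $s$ with $1/(2m)\le s^2\le1/2$, possibly depending on $\hat Q$, and a floor $\tau\in(0,1]$. Represent a prior sample as

$$\lambda=(\sqrt{1-s^2}\,x'+sz,\ y),\qquad\xi=(x',y),$$

where $(\xi,z)$ is standard Gaussian. Let $\mathbb P$ be the joint law of these variables and $q=Q(\lambda)$. With $\mathbb E_z$ denoting the average over $z$, define

$$\mu(\xi)=\mathbb E_z\hat Q(\lambda),\qquad B(\xi)=\mathbb E_zD_x\hat Q(\lambda).$$

Obtain $A(\xi)$ from a measurable singular value decomposition of $B(\xi)$ by raising every singular value below $\tau$ to $\tau$.

Let $\hat p(q|\xi)$ be the density of $\mathcal N(\mu,s^2AA^\top)$. It approximates the true conditional density $p(q|\xi)=s^{-m}\gamma(z)/|\det M(\lambda)|$. Here $\lambda=(X(q,y),y)$ and $z$ are determined by $(q,\xi)$. The ratio $w=p/\hat p$ is explicit:

$$\log w=\tfrac12\Big|A^{-1}\frac{q-\mu}{s}\Big|^2-\tfrac12|z|^2+\log|\det A|-\log|\det M|.\tag{3.3}$$

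### 3.2. The algorithm and its accuracy

**Algorithm 1 (Sampling the consistent posterior).**

1. Build $\hat Q$ and draw $q\sim g$.
2. Draw $\xi_1,\dots,\xi_N$ independently from the density proportional to $\gamma(\xi)\,\hat p(q|\xi)\,\mathbf 1_{\{|\xi|\le n\}}$. This requires no model evaluations.
3. For each $\xi_i=(x_i',y_i)$, solve $Q(x_i,y_i)=q$ by a damped Newton iteration, and compute $w_i$ from (3.3).
4. Select $i$ with probability proportional to $w_i$. Return $(x_i+e^{-m/2}Z,\ y_i)$, where $Z$ is standard Gaussian.

**Theorem 3.1.** *Let $H\ge0$. Suppose that $\mathbb P(\log w>H)\le\delta$ for every surrogate satisfying (3.2). Then Algorithm 1 with $N=\lceil m^2e^H\rceil$ has error at most $C\delta+o(1)$. It uses at most $m^{O(1)}\big((n+1)^k+e^H\big)$ evaluations of $Q$ and $D_xQ$.*

*Proof.* Condition on a surrogate satisfying (3.2). Define $d\mathbb P^*=(g/\rho)(q)\,d\mathbb P$. Then $\mathbb P^*\le C\,\mathbb P$, and under $\mathbb P^*$ we have $q\sim g$ and $\lambda\sim\pi$.

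*Exact solves.* Suppose first that step 3 is exact and that no noise is added in step 4. Let $\hat\rho(q)$ be the normalizing constant in step 2, so that $\int\hat\rho\le1$. On $\{|\xi|\le n\}$, the conditional law of $\xi$ given $q$ has density $W=w\hat\rho/\rho$ with respect to the proposal. The proposal mean of $W$ is at most one. By Jensen's inequality, the selected point has density

$$N\,\mathbb E\frac{W(\xi)}{W(\xi)+W(\xi_2)+\dots+W(\xi_N)}\ge W(\xi)\,\frac{N}{N+W(\xi)}$$

with respect to the proposal. The total variation distance from the law of the selected pair $(q,\xi)$ to its law under $\mathbb P^*$ is therefore at most

$$\mathbb P^*(|\xi|>n)+\mathbb P^*(W>me^H)+me^H/N .$$

Markov's inequality gives $\mathbb P(|\xi|>n)\le1/n$ and $\mathbb P(\hat\rho/\rho>m)\le1/m$. The error is thus at most $C\delta+o(1)$.

*Inexact solves.* Except with probability $C/n$, we have $|q-Q(0)|\le L_Qn$. The residual $r=Q(x,y_i)-q$ at $x=0$ then has norm at most $R_0=2L_Qn$. By Taylor's theorem, the step

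$$x\leftarrow x-(\Gamma R_0)^{-1}M^{-1}r$$

multiplies $|r|$ by at most $1-1/(2\Gamma R_0)$. A fixed polynomial number of steps therefore locates $X(q,y_i)$ within $e^{-m}$.

Only $|z|^2$ and $\log|\det M|$ in (3.3) depend on the computed point. Their gradients are polynomially bounded near $X(q,y_i)$, since $|X(q,y_i)|\le R_0$. All selection probabilities thus change by factors $1+o(1)$, uniformly.

Once the noise in step 4 is added, a displacement of $e^{-m}$ changes the output law by at most $e^{-m/2}$. Adding that noise to an exact sample from $\pi$ changes its law by at most $e^{-m/2}\sqrt m\,\|\nabla_x\pi\|_1$. Differentiating (1.1) and using (2.1) gives

$$\|\nabla_x\pi\|_1\le C\sqrt m+\chi\|\nabla g\|_1+C\chi\|\nabla\rho\|_1=m^{O(1)} .$$

Both changes are $o(1)$. ∎

## 4. The size of the weights

We now choose $k$, $s$ and $\tau$ in two ways. Throughout this section $\hat Q$ satisfies (3.2), $\Delta=Q-\hat Q$, and expectations refer to $\mathbb P$.

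### 4.1. Models with moderate curvature

**Theorem 4.1.** *If $\beta\le1$, then $\log N_m(\varepsilon)=O(\Gamma\log m)$ for every fixed $\varepsilon>0$.*

*Proof.* Take $k=\lceil\Gamma\rceil+1$, $s^2=1/k$ and $\tau=1$. Put $\kappa=\Gamma^2/k+1\le\Gamma+1$. The Hermite identities and (3.2) give

$$\|\Delta\|_2^2\le\kappa/k,\qquad\|D\Delta\|_2^2\le\kappa .$$

By the Poincaré inequality in $z$,

$$\mathbb E\|M-B\|_F^2=\mathbb E\|M-\mathbb E_zM\|_F^2+\mathbb E\|\mathbb E_zD_x\Delta\|_F^2\le s^2\Gamma^2+\kappa\le2\kappa .$$

The ordered singular values are a 1-Lipschitz function of a matrix in the Frobenius norm, and those of $M$ are at least one. Hence $\|A-B\|_F\le\|M-B\|_F$, and so $\mathbb E\|M-A\|_F^2\le8\kappa$.

Set $v=A^{-1}(Q(\lambda)-\mu)/s-z$ and $G=A^{-1}M$. Then

$$D_zv=G-I=A^{-1}(M-A),\qquad\mathbb E_zv=A^{-1}\mathbb E_z\Delta/s .$$

It follows that $\mathbb E\|D_zv\|_F^2\le8\kappa$. Another application of the Poincaré inequality gives $\mathbb E|v|^2\le9\kappa$.

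We rewrite (3.3) as

$$\log w=\big(\langle z,v\rangle-\operatorname{div}_zv\big)+\tfrac12|v|^2+\big(\operatorname{tr}(G-I)-\log|\det G|\big).\tag{4.1}$$

To bound the last term, apply $\log u\le u-1$ to the squared singular values of $G^{-1}$:

$$-\log|\det G|\le\operatorname{tr}(G^{-1}-I)+\tfrac12\|G^{-1}-I\|_F^2 .$$

We also have $(G-I)+(G^{-1}-I)=-(G-I)(G^{-1}-I)$, and both factors on the right have Frobenius norm at most $\|M-A\|_F$. The last term of (4.1) is therefore at most $\frac32\|M-A\|_F^2$. Using (3.1) for the first term, we obtain

$$\mathbb E(\log w)_+\le\sqrt{17\kappa}+\tfrac92\kappa+12\kappa\le21\kappa .$$

Theorem 3.1 with $H=42C\kappa/\varepsilon$ and $\delta=\varepsilon/(2C)$ completes the proof. ∎

### 4.2. Models with large curvature

When $\Gamma$ is large, an affordable surrogate need not approximate the Jacobian. However, there is always a scale at which the model is nearly affine in mean square. At that scale the nuclear norm of $B$ rarely exceeds that of $M$ by much, and this controls the determinants in (3.3).

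**Theorem 4.2.** *For every $\beta$, there is a choice of $k=O(\sqrt m\log m)$, $s$ and $\tau$ for which*

$$\mathbb E\big(\log w-\log\mathcal K(\lambda)\big)_+=O\big(m(\log m)^{-1/4}\big).\tag{4.2}$$

*Consequently $N_m(\varepsilon)\le S^{m+o(m)}$ for every fixed $\varepsilon>0$.*

*Proof.* Let $L=\lfloor\frac12\log_2m\rfloor$, $k=L2^L$ and $\tau=L^{-1/4}$. We consider the scales $s^2=2^{-1},\dots,2^{-L}$. Since $\|DQ\|_2^2\le(\chi^2+1)m$, at each of them

$$\|\Delta\|_2^2/s^2\le3\chi^2m/L.\tag{4.3}$$

*Choice of scale.* Let $\Pi_s$ be the orthogonal projection onto functions that are affine in $z$, with coefficients depending on $\xi$. Gaussian integration by parts gives $\Pi_s\hat Q=\mu+sBz$.

Let $e_j$ be the squared norm of the component of $Q$ of Hermite degree $j$ in $x$. Then $\sum_jje_j\le\chi^2m$. By the addition formula for Hermite polynomials, the part of this component of degree $i$ in $z$ has squared norm $e_j\binom jis^{2i}(1-s^2)^{j-i}$. These parts are mutually orthogonal. The terms with $i\ge2$ carry a fraction at most $\min\{1,(js^2)^2\}$ of $e_j$, so

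$$s^{-2}\|Q-\Pi_sQ\|_2^2\le\sum_{j\ge1}je_j\min\{js^2,(js^2)^{-1}\}.$$

For each $j$, the minimum sums to at most 4 over dyadic values of $s^2$. At one of our scales the left side is therefore at most $4\chi^2m/L$.

The algorithm chooses the scale that minimizes the computable quantity $\|\hat Q-\Pi_s\hat Q\|_2/s$. Two applications of (4.3) show that, at this scale,

$$R:=\frac{Q(\lambda)-\mu}{s}-Bz\qquad\text{satisfies}\qquad\mathbb E|R|^2\le36\chi^2m/L.\tag{4.4}$$

*The quadratic terms.* We have $\|A^{-1}B\|\le1$ and $\|A^{-1}\|\le1/\tau$. The first two terms of (3.3) thus sum to at most $|z||R|/\tau+|R|^2/(2\tau^2)$. By (4.4), this has mean $O(mL^{-1/4})$.

*The determinants.* Note that $D_zR=M-B$. Bessel's inequality gives $\|\mathbb E_zM-B\|_F^2=\|\mathbb E_z(Rz^\top)\|_F^2\le\mathbb E_z|R|^2$, and so $\mathbb E\|D_zR\|_F^2=O(m)$.

Let $V(\xi)$ be an orthogonal matrix with $\operatorname{tr}(V^\top B)=\|B\|_*$. It does not depend on $z$, so

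$$\|B\|_*=\operatorname{tr}(V^\top M)-\operatorname{div}_z(V^\top R)\le\|M\|_*+|\operatorname{div}_z(V^\top R)| .$$

By (3.1) and (4.4), the last term has mean at most $\mathbb E|z||R|+O(\sqrt m)=O(mL^{-1/2})$. Since $\|A\|_*\le\|B\|_*+\tau m$, we get $\mathbb E(\|A\|_*-\|M\|_*)_+=O(mL^{-1/4})$.

Finally, the arithmetic–geometric mean inequality and $\|M\|_*\ge m$ give

$$\log|\det A|\le m\log\frac{\|A\|_*}{m}\le m\log\frac{\|M\|_*}{m}+\big(\|A\|_*-\|M\|_*\big)_+ .$$

This proves (4.2). By (2.2), Theorem 3.1 applies with $H=m\log S+mL^{-1/8}$ and $\delta=o(1)$. The surrogate costs $m^{O(1)}(n+1)^k=e^{o(m)}$ evaluations. ∎

**Remark 4.1.** The estimate (4.2) holds model by model. If $\mathcal K\le\mathcal K_0$ with prior probability $1-o(1)$, then $\mathcal K_0e^{o(m)}$ evaluations suffice.

## 5. Lower bounds

Since $\pi\le C\gamma$, posterior mass cannot be hidden in a set of small prior probability. We hide information in $\rho$ instead. For most $y$ in one half-space, the density $\rho_y$ will concentrate on an exponentially small set. The location of that set is unknown until the model is evaluated near $y$, which makes it expensive to discover how the sets overlap.

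### 5.1. Smooth partitions

Cubical cells have too much boundary to reach the threshold $\beta=1$. We smooth the random ball partition of [7] instead. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0.6]$ and 1 on $[0.7,\infty)$.

**Lemma 5.1.** *Let $r,t>0$ with $tm/r\le1/4$. There are countably many smooth functions $\psi_j:\mathbb R^m\to[0,1]$ with the following properties.*

1. *Their supports have diameter at most $2r$ and lie at mutual distance at least $t/5$.*
2. *$|\nabla\psi_j|=O(1/t)$ and $\|D^2\psi_j\|_F=O(1/t^2)$, with absolute constants.*
3. *The set where some $\psi_j$ equals 1 has Gaussian measure at least $1-14\,tm/r$.*

*Proof.* Let centers arrive according to a Poisson process on $\mathbb R^m\times[0,\infty)$. Assign each point to the earliest center within distance $r/2$. Two points $u,u'$ are separated only if the first center in the union of their balls lies in the symmetric difference. This has probability at most $4\sqrt m\,|u-u'|/r$.

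Fix a partition for which $u$ and $u+tZ$ are separated with probability at most $4tm/r$, where $u$ and $Z$ are independent standard Gaussian vectors. Let $p_j(u)$ be the probability that $u+tZ$ lies in cell $j$, and put $\psi_j=\zeta(p_j)$.

Bessel's inequality gives $|\nabla p_j|\le1/t$ and $\|D^2p_j\|_F\le\sqrt2/t^2$, which proves property 2. We have $p_j\ge0.6$ on the support of $\psi_j$ and $p_j\le0.4$ on the other supports, which gives the separation. A point with $p_j\ge0.6$ lies within $2t\sqrt m$ of cell $j$, which gives the diameter bound. Property 3 follows from Markov's inequality. ∎

### 5.2. A family of nearly linear models

Until Section 5.5 we assume $\beta>1$. We construct $Q/\ell$, whose singular values must lie in $[1/\ell,\chi/\ell]$. Rescaling $Q$ and $g$ together does not change the posterior, so all densities below refer to $Q/\ell$.

Fix a small $\eta>0$. The distribution on $\{1/\ell,\chi/\ell\}$ with mean one has mean logarithm $-\log S$. By smoothing a step function, we can therefore choose a smooth $f$ with $f(0)=0$ and

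$$f(u+1)=f(u)+1,\qquad\frac1\ell<f'<\frac\chi\ell,\qquad\mathcal I:=-\int_0^1\log f'\ge\log S-\eta .$$

Let $\omega=m^{(\beta-1)/7}$, and define four length scales:

$$t_1=m^{-1/2}\omega^{-2},\qquad h=m^{-1/2}\omega^{-3},\qquad t_2=m^{-1}\omega^{-5},\qquad h'=m^{-1}\omega^{-6}.$$

For a *phase* $\theta\in[0,1)^m$, put

$$T_\theta(x)_i=h\big(f(x_i/h-\theta_i)+\theta_i\big),\qquad\Phi_\theta(q)=\prod_{i=1}^m(f^{-1})'(q_i/h-\theta_i).$$

Thus $\Phi_\theta$ is the Jacobian determinant of $T_\theta^{-1}$. For uniform $\theta$ we have $\mathbb E\Phi_\theta(q)=1$, while $\log\Phi_\theta(T_\theta x)$ is a sum of $m$ independent bounded variables with mean $\mathcal I$. Consequently, uniformly in $q$ and $x$,

$$\Pr\big(\Phi_\theta(q)\ge e^{a}\big)\le e^{-a}\ \text{ for all }a,\qquad\frac1m\log\Phi_\theta(T_\theta x)\to\mathcal I\ \text{ in probability}.\tag{5.1}$$

Take $y=(\bar y,y_0)\in\mathbb R^m\times\mathbb R$. Let $\psi_j(\bar y)$ come from Lemma 5.1 with $r=\sqrt m/\omega$ and $t=t_1$, and let $b_j$ be the Gaussian measure of $\{\psi_j=1\}$. The lemma and the formula for the volume of a ball give

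$$\sum_jb_j\to1,\qquad\sup_jb_j\le(4/\omega)^m.\tag{5.2}$$

Choose $t_0$ so that the half-space $E=\{y_0\le t_0\}$ has prior probability $1/C$. Our models are

$$\frac{Q}{\ell}=x+\sum_j\psi_j(\bar y)\Big[\zeta\Big(\frac{t_0-y_0}{t_1}\Big)\big(F_j^-(x)-x\big)+\zeta\Big(\frac{y_0-t_0}{t_1}\Big)\big(F_j^+(x)-x\big)\Big].\tag{5.3}$$

Each $F_j^\pm$ is either the identity or a map $U^{-1}\circ T_\theta$, where $U$ is smooth and

$$|U(q)-q|\le\alpha h',\qquad\|DU-I\|\le2\alpha,\qquad\|D^2U\|_F=O(1/h').\tag{5.4}$$

Here $\alpha\in(0,1/4)$ is a small constant depending only on $f$ and $\chi$. Let $g$ and $\rho_+$ be the push-forwards of the prior conditioned on $E$ and on its complement, respectively. We use $g$ as the observed density.

**Lemma 5.2.** *For small $\alpha$ and large $m$, these problems satisfy Assumptions 1 and 2, and*

$$\pi(E)=\int\frac{g^2}{g+(C-1)\rho_+}\,dq.\tag{5.5}$$

*For fixed $g$, the right side is a $(C-1)$-Lipschitz function of $\rho_+\ge0$ in $L^1$.*

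*Proof.* At most one map $F=F_j^\pm$ is involved near any point. The matrix $D_xQ/\ell$ is a convex combination of $I$ and $DF$. It is therefore within $O(\alpha)$ of a diagonal matrix with entries in $[\min f',\max f']$. For small $\alpha$ its singular values lie in the required interval.

Next, $|F(x)-x|=O(h\sqrt m)$, so $\|D_yQ\|_F=O(h\sqrt m/t_1)=O(\sqrt m/\omega)$. The chain rule gives

$$\|D^2Q\|_F=O\Big(\frac1{h'}+\frac{\sqrt m}{h}+\frac{\sqrt m}{t_1}+\frac{h\sqrt m}{t_1^2}\Big)=O(m\omega^6)=o(m^\beta).$$

Finally, $C\rho=g+(C-1)\rho_+$. This gives $g\le C\rho$ and (5.5), and the Lipschitz claim follows by differentiating the integrand. The bound on $\nabla g$ follows from (2.1), because $g$ is a mixture of the $\rho_y$. ∎

In each of the next two proofs we construct two distributions on models that share the same $g$. An algorithm with few evaluations will have output laws at distance $o(1)$ under the two. If its error is at most $\varepsilon$, the two means of $\pi(E)$ can then differ by at most $2\varepsilon+o(1)$.

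### 5.3. Crude accuracy

**Theorem 5.1.** *If $\beta>1$ and $\varepsilon<\frac12(1-1/C)$, then $N_m(\varepsilon)\ge S^{m/2-o(m)}$.*

*Proof.* Let $P=\lceil e^{m(\mathcal I-2\eta)}\rceil$, and draw a list of $mP$ independent uniform phases. Each $F_j^\pm$ will be $T_\theta$ for an entry $\theta$ of this list. The entries used by the $F_j^-$ are chosen independently and uniformly. We call these choices and the list the *public data*. They determine $g$.

The entries used by the $F_j^+$ are chosen in one of two ways.

- In case 0 they are independent and uniform on the list.
- In case 1 we first fill $P$ hidden slots with independent uniform entries. Each $j$ then chooses a slot independently and uniformly.

In case 0, both $g$ and $\rho_+$ are within $o(1)$ of mixtures of the same $mP$ densities. The expected $\ell^1$ distance between the two vectors of mixture weights is at most $2(mP\sup_jb_j)^{1/2}$, which tends to zero by (5.2). Hence $\mathbb E|\pi(E)-1/C|\to0$.

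In case 1, let $\mathcal A$ be the union of the sets $\{\Phi_\theta\ge e^{m(\mathcal I-\eta)}\}$ over the hidden slots. By (5.1), $\mathbb E\rho_+(\mathcal A^c)\to0$. The entry used by $F_j^-$ occupies a hidden slot with probability at most $1/m$. Otherwise its phase is independent of the phases in the slots. Thus (5.1) also gives

$$\mathbb E\,g(\mathcal A)\le1/m+Pe^{-m(\mathcal I-\eta)}+o(1)\to0 .$$

By (5.5), $1-\pi(E)\le g(\mathcal A)+(C-1)\rho_+(\mathcal A^c)$. Hence $\mathbb E|\pi(E)-1|\to0$.

Fix public data for which both limits persist, and give them to the algorithm. An evaluation reveals at most the entry used by one $F_j^+$. In case 1 the revealed entries are independent and uniform until two cells choose the same slot. After $N$ evaluations the two output laws therefore differ by at most $N^2/P$. This tends to zero for $N\le e^{m(\mathcal I/2-2\eta)}$. Since $2\varepsilon<1-1/C$ and $\eta$ is arbitrary, the theorem follows. ∎

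### 5.4. The sharp rate for a Gaussian observed density

**Theorem 5.2.** *For every small $\eta>0$ there is $\varepsilon_0=\varepsilon_0(\eta,\chi,C)>0$ with the following property. If $\beta>1$ and $m$ is large, then error at most $\varepsilon_0$ requires at least $S^me^{-4\eta m}$ evaluations, even for the observed law $\mathcal N(0,\ell^2I)$.*

*Proof.* Take every $F_j^-$ to be the identity, so that $g=\gamma$. Apply Lemma 5.1 in the data space, with $r=h\sqrt m/\omega$ and $t=t_2$, to obtain functions $\phi_c$. We call their supports *data cells*. The Gaussian measure of the set where some $\phi_c$ equals 1 tends to one.

Given a probability measure $\nu$ on $[-1,1]$, draw the following variables.

- Draw $u_c\sim\nu$ independently for each $c$.
- Given these, draw independent signs $s_{cj}\in\{-1,1\}$ with mean $u_c$.
- Independently of both, draw independent uniform phases $\theta_j$.

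Call $j$ *active* at $c$ if $\Phi_{\theta_j}\ge e^{m(\mathcal I-\eta)}$ somewhere on data cell $c$. With $\mathbf e_1$ the first coordinate vector, define

$$\sigma_j=\sum_{c:\ j\text{ active at }c}s_{cj}\phi_c,\qquad U_j(q)=q+\alpha h'\sin(q_1/h')\,\sigma_j(q)\,\mathbf e_1,\qquad F_j^+=U_j^{-1}\circ T_{\theta_j}.$$

Since $h'/t_2=1/\omega$, the conditions (5.4) hold for large $m$.

*Step 1: the density produced by one parameter cell.* Let $\rho^j$ be the density of $q=F_j^+(x)$ for Gaussian $x$. By the change of variables formula,

$$\rho^j(q)=\gamma(x)\,\Phi_{\theta_j}(U_j(q))\,\big(1+\alpha\cos(q_1/h')\sigma_j(q)+O(1/\omega)\big).$$

We compare it with

$$\tilde\rho^j(q)=\gamma(q)\,\Phi_{\theta_j}(q)\Big(1+\alpha\cos(q_1/h')\sum_cs_{cj}\phi_c(q)\Big).$$

At the random point $q=F_j^+(x)$, each of the three corresponding ratios tends to one in probability.

For the first ratio, write $q-x=hd+O(h')\mathbf e_1$, where $d=(T_{\theta_j}x-x)/h$. The entries of $d$ are bounded by one. Because the phase is uniform, $d$ is independent of $x$. Hence $\mathbb E\langle x,hd\rangle^2\le h^2m\to0$, and $\gamma(q)/\gamma(x)\to1$.

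The second ratio is $1+O(h'/h)$, since $U_j$ moves only one coordinate.

For the third, this last estimate and (5.1) show that $\Phi_{\theta_j}(q)\ge e^{m(\mathcal I-\eta)}$ with probability tending to one. On that event $j$ is active at any data cell containing $q$, so $\sigma_j(q)=\sum_cs_{cj}\phi_c(q)$.

Bounded convergence now gives $\mathbb E\int(\rho^j-\tilde\rho^j)_+\to0$. We also have $\mathbb E\int\tilde\rho^j\to1$, because $\mathbb E\Phi_{\theta_j}=1$, $\sum_c\phi_c\to1$ in $L^1(\gamma)$, and $\int\gamma\cos(q_1/h')\,dq\to0$. Therefore $\mathbb E\|\rho^j-\tilde\rho^j\|_1\to0$. This expectation does not depend on $j$.

*Step 2: the posterior probability of $E$.* By (5.2) and Step 1, $\mathbb E\|\rho_+-\sum_jb_j\tilde\rho^j\|_1\to0$. Given $(u_c)$, the variables $\tilde\rho^j(q)/\gamma(q)$ are independent over $j$ and bounded by $2\ell^m$. Their weighted sum has variance at most $4\ell^{2m}\sup_jb_j\to0$. Consequently

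$$\mathbb E\,\Big\|\rho_+-\gamma\cdot\Big(1+\alpha\cos(q_1/h')\sum_cu_c\phi_c\Big)\Big\|_1\to0 .$$

We insert this into (5.5). Since $q_1/h'$ becomes uniform modulo $2\pi$, we obtain

$$\mathbb E\,\pi(E)\to\int\Psi\,d\nu,\qquad\Psi(u)=\int_0^1\frac{dv}{C+(C-1)\alpha u\cos(2\pi v)}.\tag{5.6}$$

*Step 3: matching moments.* All even Taylor coefficients of $\Psi$ are positive, so $\Psi$ is not a polynomial. For any $K$, it therefore has a nonzero finite difference of order $K+1$ on equally spaced points of $[-1,1]$.

Normalize the positive and negative coefficients of this difference to obtain probability measures $\nu_0$ and $\nu_1$. They have the same moments through order $K$, and

$$3\varepsilon_0:=\Big|\int\Psi\,d\nu_0-\int\Psi\,d\nu_1\Big|>0.\tag{5.7}$$

We choose $K$ in Step 5, independently of $m$ and $\beta$.

*Step 4: the information in an evaluation.* We strengthen the evaluation at $(x,\bar y,y_0)$ as follows. If $\bar y$ lies in the support of $\psi_j$, we reveal $\theta_j$. At most one data cell $c$ lies within $h'$ of $T_{\theta_j}x$, since the cells are $t_2/5$ apart. If there is such a cell and $j$ is active at it, we then reveal $s_{cj}$. This information determines $Q$ near the evaluation point.

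Whatever the algorithm does, each newly revealed phase is uniform and independent of the past. Say that a *collision* occurs when $K+1$ indices with revealed phases are active at one data cell. Stop at the first collision, before revealing the next sign.

Up to that time, at most $K$ signs have been revealed in each data cell. The probability of any given values of these signs is

$$\prod_c\int\prod_{j:\ s_{cj}\text{ revealed}}\frac{1+s_{cj}u}{2}\,d\nu(u).$$

Each integrand is a polynomial of degree at most $K$. The stopped process thus has the same law for $\nu_0$ and $\nu_1$. The two output laws differ by at most the probability of a collision.

*Step 5: collisions are rare.* The function $\log\Phi_\theta$ is $h$-periodic in each coordinate. For a constant $L_f$ depending only on $f$,

$$|\log\Phi_\theta(q)-\log\Phi_\theta(q')|\le\frac{L_f}{h}\sum_i|q_i-q_i'| .$$

In particular, it varies by at most $2L_fm/\omega=o(m)$ on a data cell.

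Fix an integer $J\ge\max\{2,2L_f/\eta\}$. For each data cell, choose one of its points and round it to a point $q_c$ of the grid $(h/J)\mathbb Z^m$. For large $m$, activity of $j$ at $c$ implies $\Phi_{\theta_j}(q_c)\ge e^{m(\mathcal I-2\eta)}$. There are only $J^m$ grid points modulo the periods. By (5.1), the probability of a collision within $N$ evaluations is at most

$$J^m\big(Ne^{-m(\mathcal I-2\eta)}\big)^{K+1}.$$

Choose $K>\eta^{-1}\log J$. For $N\le S^me^{-4\eta m}\le e^{m(\mathcal I-3\eta)}$, this probability tends to zero. Error at most $\varepsilon_0$ would then contradict (5.6) and (5.7). ∎

### 5.5. Proof of Theorem 2.1

Theorems 4.2 and 5.1 give (b), and Theorems 4.2 and 5.2 give (c). Theorem 4.1 gives the upper bound in (a).

For the lower bound in (a), fix $\beta'>1$ and set $m'=\lfloor m^{\beta/\beta'}\rfloor$. Take the models of Theorem 5.1 with $m'$ QoI and curvature exponent $\beta'$. Append $m-m'$ further parameters $x_i$, with outputs $\ell x_i$.

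The enlarged models have Hessian norm at most $(m')^{\beta'}\le m^\beta$. With $g$ again the push-forward of the prior conditioned on $E$, they satisfy Assumptions 1 and 2. Neither $\pi(E)$ nor the information in an evaluation has changed. Hence

$$\log N_m(\varepsilon)\ge\big(\tfrac12-o(1)\big)\,m'\log S .$$

Since $\beta'>1$ is arbitrary, the proof is complete. ∎

## 6. Comparison with existing approaches

### 6.1. Methods for the consistent posterior

With kernels of order $s$, the sampling error in [2] is of order $(\log N/N)^{s/(2s+m)}$. At fixed order and small fixed tolerance, this bound calls for exponentially many samples in $m$. Theorem 2.1 shows that exponentially many model evaluations are unnecessary for $\beta<1$. For $\beta>1$ they cannot be avoided by any density estimator, surrogate or adaptive design. The proofs in Section 5 show this even for the task of estimating the posterior probability of one half-space.

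Marcy and Morrison [8] generate solutions by drawing $q$ and $y$ independently and solving for $x$. Their solutions have the required push-forward, but in general they differ from (1.1). Solving an equation and then applying a Jacobian weight is also the basis of randomize-then-optimize [9] and optimization Monte Carlo [10]. Algorithm 1 adds a learned proposal for which the weights attain the optimal rates.

The relation between log-weights and sample size in Theorem 3.1 is familiar from importance sampling [11]. The decomposition (4.1) is the finite-dimensional form of Ramer's formula [12]. The choice of scale in Theorem 4.2 is a Gaussian analogue of Dorronsoro's affine approximation argument [13].

In the measure-theoretic approach to inversion, the *skewness* of the Jacobian has been linked to the number of samples needed to approximate inverse images [14]. The quantity $\mathcal K$ is a different measure of anisotropy. Its worst case gives the exact exponential rate over all algorithms.

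### 6.2. The statistical Bayesian approach

The models of Section 5.4 satisfy $\sup_\lambda|Q(\lambda)-\ell x|\to0$. Suppose that they are used in a statistical Bayesian problem [15], with additive Gaussian noise of fixed variance. The joint law of parameters and data is then within $o(1)$, in total variation, of the joint law for the linear model.

On average over the data, the statistical posterior is thus within $o(1)$ of an explicit Gaussian, and it can be sampled with no evaluations. The consistent posterior for the same models requires exponentially many. This quantifies the observation in [1] that consistent inference needs global information about the forward map.

Exponential hardness of statistical posterior sampling is known in other settings, for example for diffusion priors under cryptographic assumptions [16]. Our bounds are unconditional, and they hold although $\pi\le C\gamma$. The birthday and moment-matching arguments come from lower bounds for functional and support-size estimation [17, 18]. The construction in Section 5 realizes them inside a smooth model with prescribed conditioning and curvature.

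## 7. Conclusion

The number of model evaluations needed for consistent Bayesian inversion changes character when the Frobenius norm of the Hessian reaches the number of QoI. Below this threshold, the logarithm of the optimal cost equals the curvature up to a factor $m^{o(1)}$. Above it, and in the limit of small tolerance, the cost grows by a factor $S(\chi)$ per QoI. A polynomial chaos proposal with a Jacobian correction attains both rates.

The exact base at a fixed tolerance remains open; we have placed it between $\sqrt S$ and $S$. We have also not bounded the arithmetic cost of sampling the surrogate posterior in step 2 of Algorithm 1, or treated priors that are not Gaussian.

## References

1. T. Butler, J. Jakeman, and T. Wildey, *A consistent Bayesian formulation for stochastic inverse problems based on push-forward measures*, arXiv:1704.00680, 2017.
2. T. Butler, J. D. Jakeman, and T. Wildey, *Convergence of probability densities using approximate models for forward and inverse problems in uncertainty quantification*, arXiv:1807.00375, 2018.
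3. T. Butler, T. Wildey, and W. Zhang, *Convergence of probability densities using approximate models for forward and inverse problems in uncertainty quantification: Extensions to $L^p$*, arXiv:2001.04369, 2020.
4. K. Bergstrom, T. Butler, and T. Wildey, *A distributions-based approach for data-consistent inversion*, arXiv:2404.11886, 2024.
5. W. Specht, *Zur Theorie der elementaren Mittel*, Math. Z., 74 (1960).
6. V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.
7. M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin, *Approximating a finite metric by a small number of tree metrics*, Proc. FOCS, 1998.
8. P. W. Marcy and R. E. Morrison, *"Stochastic inverse problems" and changes-of-variables*, arXiv:2211.15730, 2022.
9. J. M. Bardsley, A. Solonen, H. Haario, and M. Laine, *Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems*, SIAM J. Sci. Comput., 36 (2014).
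10. E. Meeds and M. Welling, *Optimization Monte Carlo: Efficient and embarrassingly parallel likelihood-free inference*, Adv. Neural Inf. Process. Syst., 28 (2015).
11. S. Chatterjee and P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab., 28 (2018).
12. R. Ramer, *On nonlinear transformations of Gaussian measures*, J. Funct. Anal., 15 (1974).
13. J. R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc., 95 (1985).
14. T. Butler, L. Graham, D. Estep, C. Dawson, and J. J. Westerink, *Definition and solution of a stochastic inverse problem for the Manning's n parameter field in hydrodynamic models*, Adv. Water Resour., 78 (2015).
15. A. M. Stuart, *Inverse problems: A Bayesian perspective*, Acta Numer., 19 (2010).
16. S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, *Diffusion posterior sampling is computationally intractable*, arXiv:2402.12727, 2024.
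17. O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields, 113 (1999).
18. S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, *Strong lower bounds for approximating distribution support size and the distinct elements problem*, SIAM J. Comput., 39 (2009).
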